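# Arithmetic Networks Cannot Count in Polynomial Time Unless the Counting Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic networks are recurrent neural networks that combine exact real arithmetic with threshold neurons. Gavaldà and Siegelmann placed their polynomial-time power, for rational weights, between P and PSPACE. The upper bound has since come down to $\mathrm{BPP}^{\mathrm{PP}}$ through the problem PosSLP, which asks for the sign of an integer given by an arithmetic circuit. This leaves the possibility that such networks can count, that is, solve PP-complete problems.

We prove that PosSLP is *low* for the counting hierarchy CH: as an oracle, it adds nothing to any sufficiently high level. With the help of a recent upper bound of Meiburg, we show this for every level from the third on. Hence PosSLP is not #P-hard under polynomial-time Turing reductions unless CH collapses.

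We extend lowness, at sufficiently high levels, to every language of CH that is recognized in polynomial time by arithmetic networks of polynomial size with arbitrary real weights. So these networks cannot count either, unless CH collapses. In contrast, a fixed network with rational weights and division can count if it may take a fractional part once.

## 1 Introduction

A machine that multiplies real numbers at unit cost can build, in polynomial time, numbers with exponentially many significant digits. The answer to a hard counting problem is easily stored among those digits. How much the machine gains from this depends on the discontinuous operations with which it can inspect its numbers.

Recurrent neural networks are a natural setting for this question. In the continuous model of Siegelmann and Sontag, polynomial time gives P for rational weights and P/poly for real weights [19, 20]. Gavaldà and Siegelmann [12] considered two ways of adding discontinuities. Threshold neurons produce what they called *arithmetic networks*, a bounded-memory form of the Blum–Shub–Smale machine [7]. Division together with the fractional part produces all of PSPACE, by way of a theorem of Bertoni, Mauri, and Sabadini [6]. They left the power of arithmetic networks undetermined, and noted that no hardness result was known for them.

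Later progress has come through the problem PosSLP of Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen [1]. Arithmetic networks with rational weights stay within $\mathrm{P}^{\mathrm{PosSLP}}$ in polynomial time, and [1] shows that PosSLP belongs to the counting hierarchy

$$\mathrm{C}_1\mathrm{P}=\mathrm{PP},\qquad \mathrm{C}_2\mathrm{P}=\mathrm{PP}^{\mathrm{PP}},\qquad\dots$$

The best upper bound we know is $\mathrm{BPP}^{\mathrm{PP}}\cap \mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$, from a recent preprint of Meiburg [16]. On the side of hardness, Bürgisser and Jindal [9] obtain $\mathrm{NP}\subseteq\mathrm{BPP}^{\mathrm{PosSLP}}$ under a conjecture on radicals of polynomials. The companion problem BitSLP, which asks for a specified bit instead of the sign, is #P-hard [1].

These facts are all consistent with PosSLP being as hard as counting, in which case Meiburg's bound would be essentially tight. We show that this would collapse the counting hierarchy.

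In Section 3 we prove, with no unproven hypothesis, that

$$\mathrm{PP}^{\mathrm{PP}^{\mathrm{PosSLP}}}\subseteq \mathrm{P}^{\mathrm{PP}^{\mathrm{PP}}}.$$

Substituting a known upper bound for the PosSLP oracle raises each level of the hierarchy by one. Our inclusion shows that, from the third level on, the oracle does not raise it at all. A PP-hard oracle does raise it by one, so PosSLP cannot be PP-hard unless the hierarchy collapses. We use the bound of [16] only to identify the level. Lowness at some level, and with it the collapse, does not depend on that bound.

In Section 4 we let the network grow polynomially with the input length and choose all its weights freely from $\mathbb{R}$, anew for each length. This covers all polynomial-size circuits with arithmetic gates, sign gates, and real constants. We show that they too cannot solve a PP-complete problem unless CH collapses. In Section 5 we observe that one use of a periodic neuron does solve such a problem. Thus, if CH is infinite, polynomially many thresholds cannot replace a single fractional part.

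Several of our tools are borrowed.

- Rational approximation of the sign function goes back to Zolotarev and Newman [17], and was applied to PP by Beigel, Reingold, and Spielman [5].
- Polynomial amplification is used in lowness proofs by Toda [21] and Fenner [11].
- Recovering a number from its residues by a sum modulo 1 is the method of [14] and [1]. Meiburg [16] merges an outer sum into such a reconstruction to save a level, and so do we.
- A related phenomenon is known for threshold circuits, where large weights cost one layer in total, whatever the depth [13].

The new step is to evaluate *all the counting quantifiers that stand above the sign tests* modulo primes. The sign tests then need not be answered individually, and only one count has to be reconstructed from its residues.

## 2 Preliminaries: Computational Models

### 2.1 Counting Classes

We write $\chi_L$ for the characteristic function of a language $L$. Logarithms are in base 2. Polynomials used as resource bounds are nondecreasing, and we often omit their argument.

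A function $f$ is in $\#\mathrm{P}^A$ if $f(x)$ is the number of $y\in\{0,1\}^{m}$ such that a polynomial-time machine with oracle $A$ accepts $(x,y)$, where $m$ is polynomial in $|x|$. The languages $\{x: f(x)>2^{m-1}\}$ form $\mathrm{PP}^A$. The counting hierarchy [22] relative to $A$ is given by

$$\mathrm{C}_0\mathrm{P}^A=\mathrm{P}^A,\qquad \mathrm{C}_{k+1}\mathrm{P}^A=\mathrm{PP}^{\mathrm{C}_k\mathrm{P}^A}.$$

The class CH is the union of the unrelativized levels, and it *collapses* if it equals one of them. A language $A$ is *low* for $\mathrm{C}_k\mathrm{P}$ if $\mathrm{C}_k\mathrm{P}^A=\mathrm{C}_k\mathrm{P}$.

We use two standard facts. First, a sum of exponentially many nonnegative integers, each computable in $\mathrm{FP}^A$ from its index, is a $\#\mathrm{P}^A$ function and is therefore computable in $\mathrm{FP}^{\mathrm{PP}^A}$. Second, Toda's theorem [21] holds relative to every oracle $A$:

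$$\mathrm{PP}^{\mathrm{PH}^A}\subseteq \mathrm{P}^{\mathrm{PP}^A}. \tag{1}$$

### 2.2 Networks and Circuits

In an *arithmetic network*, each neuron applies an activation function to a net function of the current states and input lines. The net function is a polynomial, or a quotient of polynomials whose denominator is never zero during the computation. The activation is either the saturation $\sigma(y)=\min(1,\max(0,y))$ or the threshold $\sigma_H(y)$, which is 1 for $y\ge0$ and 0 otherwise. Binary strings are read and answers are given as in [12].

A *polynomial family* has one network for each input length $n$, with running time polynomial in $n$. Its net functions are given by arithmetic circuits of polynomial total size, with arbitrary real constants as weights. No uniformity is assumed.

Unrolling a network gives a circuit of polynomial size with gates $+,-,\times,\sigma_H$, whose output gate is a threshold. To remove saturations, use

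$$\sigma(y)=y\,\sigma_H(y)-(y-1)\,\sigma_H(y-1).$$

To remove divisions, keep each value as a numerator and a positive denominator.

PosSLP is the set of circuits over $+,-,\times$ and the constants $0,1$ whose value is positive. A single polynomial-time network with rational weights recognizes a language in $\mathrm{P}^{\mathrm{PosSLP}}$: visit the threshold gates in order, ask the oracle for the value of each, and replace the gate by that constant.

### 2.3 Explicit Numbers and Polynomials

Consider objects indexed by a string $u$, and let *exponential* mean at most $2^{\mathrm{poly}(|u|)}$. A family of integers $a(u)$ is *explicit* if their bit length is exponential, and the sign and the $j$th bit of $a(u)$, with $j$ in binary, can be decided in CH.

Rationals and Gaussian rationals are explicit if they are given by explicit integers. A family of polynomials is explicit if it has polynomially many variables, exponential degree, and explicit coefficients. We usually suppress the index.

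**Proposition 2.1** [14, 1, 8]

1. A family of integers of exponential bit length is explicit if and only if $a(u)\bmod p$ is computable in $\mathrm{FP}^{\mathrm{CH}}$ from $u$ and a prime $p$ written in binary.
2. Explicit integers are closed under sums and products of exponentially many terms, and under division with remainder. They can be compared in CH.

This is the exponential-size form of the uniform constant-depth threshold circuits for integer arithmetic. By part 1, a polynomial-size arithmetic circuit applied to explicit inputs has an explicit output.

The usual Kronecker substitution transfers these facts to polynomials (see also [16, Section 2.1]). Thus the polynomial computed by a given arithmetic circuit is explicit. Explicit polynomials are closed under exponential sums and products, substitution, differentiation, and truncation. Each of our constructions composes only a fixed number of these operations.

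## 3 The Arithmetic Networks Are Low

**Theorem 3.1** Let $A\in\mathrm{PH}^{\mathrm{PosSLP}}$. Then $\mathrm{C}_2\mathrm{P}^A\subseteq\mathrm{P}^{\mathrm{C}_2\mathrm{P}}$, and $A$ is low for $\mathrm{C}_k\mathrm{P}$ for every $k\ge3$.

The theorem applies to every language recognized in polynomial time by an arithmetic network with rational weights. It also applies to the sum-of-square-roots problem and to the Euclidean traveling salesman problem, which lie in $\mathrm{P}^{\mathrm{PosSLP}}$ and $\mathrm{NP}^{\mathrm{PosSLP}}$ respectively [1].

**Theorem 3.2** If $\mathrm{PP}\subseteq\mathrm{PH}^{\mathrm{PosSLP}}$, then $\mathrm{CH}=\mathrm{P}^{\mathrm{C}_2\mathrm{P}}$. In particular, this collapse occurs if PosSLP is #P-hard, or if BitSLP reduces to PosSLP, under deterministic or bounded-error randomized polynomial-time Turing reductions.

We derive both theorems from a statement that allows long constants, as these will be needed for real weights.

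An *explicit sequence* $c=(c_n)$ consists of integer vectors $c_n$ with polynomially many entries, where the entries are explicit in the index $(1^n,i)$. Let $q=\langle1^n,C\rangle$, where $C$ is a circuit over $+,-,\times,0,1$ with one input for each entry of $c_n$. Put $\mathrm{val}(q)=C(c_n)$, and give all other strings the value 0. Define

$$\mathrm{PosSLP}(c)=\{q:\mathrm{val}(q)>0\}.$$

If all the vectors are empty, this is PosSLP up to padding.

**Theorem 3.3** For every explicit sequence $c$ there is a $k_0$ such that

$$\mathrm{C}_k\mathrm{P}^{\mathrm{PosSLP}(c)}\subseteq\mathrm{P}^{\mathrm{C}_k\mathrm{P}}\qquad\text{for all }k\ge k_0 .$$

For the empty sequence one can take $k_0=2$.

The plan is as follows. We replace each sign test by a rational function, and each majority quantifier by a sum followed by a polynomial. The whole computation becomes one rational number of exponential length. Modulo a prime, the rational functions take polynomial time and each sum costs one level.

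It remains to recover the outermost count from its residues. Chinese remaindering is linear, so it can share a level with the outermost sum. Its coefficients are costly to compute, but their cost does not grow with $k$.

For the details, fix $c$ and write $B=\mathrm{PosSLP}(c)$.

### 3.1 Removing the Discontinuities

**Lemma 3.4** From $q$ one can construct, in polynomial time, circuits with inputs $c_n$ that compute integers $U(q)$ and $V(q)>0$ with

$$|U(q)/V(q)-\chi_B(q)|\le1/8 .$$

**Proof.** We use a scaled Newton iteration for the sign (cf. [15, Chapter 5]). Let $y_0=2\,\mathrm{val}(q)-1$, which is positive exactly when $q\in B$. For some $b$ polynomial in $|q|$ we have $1\le|y_0|\le2^{2^b}$. Put $R_i=2^{2^{b-i}}$, so that $R_{i+1}^2=R_i$, and define

$$y_{i+1}=\frac{y_i+R_i/y_i}{2R_{i+1}}\qquad(0\le i<b).$$

If $1\le|y_i|\le R_i$, then $2R_{i+1}\le|y_i+R_i/y_i|\le R_i+1$. Hence $1\le|y_{i+1}|\le R_{i+1}$, and the sign is preserved. In the end $1\le|y_b|\le2$.

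The number $y=(y_b+1/y_b)/2$ has the same sign, and $1\le|y|\le5/4$. So $(1+y)/2$ is within $1/8$ of $\chi_B(q)$. Carry numerators and denominators separately, and finally multiply both by the denominator to make it positive. ∎

For the majority quantifiers we use $\psi(v)=3v^2-2v^3$ and its iterates $\psi^{(j)}$. This polynomial satisfies $\psi(1-v)=1-\psi(v)$, and

$$|v|\le\tfrac18\ \Longrightarrow\ |\psi(v)|\le |v|/2, \tag{2}$$

$$-\tfrac18\le v\le\tfrac12-2^{-g}\ \Longrightarrow\ |\psi^{(4g)}(v)|\le\tfrac18 . \tag{3}$$

The first implication is immediate. For the second, note that $\psi$ maps $[0,\frac12]$ into itself and that $\psi(\frac12-u)=\frac12-u(\frac32-2u^2)$. While $0<u\le3/8$, each step multiplies $u$ by more than $6/5$, and $(6/5)^4>2$. Once the value is in $[-\frac18,\frac18]$, it stays there by (2).

All our denominators will divide one of the numbers

$$\Delta_\ell=W_\ell^{\,2^\ell},\qquad\text{where }W_\ell=2\prod_{|q|\le\ell}V(q).$$

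These numbers depend only on $c$ and $\ell$. Note that $2^\ell$ divides $\Delta_\ell$, and that $\Delta_\ell^{2^j}$ divides $\Delta_{\ell+j}$.

A *key of order* $\ell$ consists of $1^\ell$, a prime $p$ that does not divide $W_\ell$, and the residues modulo $p$ of all entries of $c_0,\dots,c_\ell$. Every rational $r$ with $\Delta_\ell\, r\in\mathbb{Z}$ has a well-defined residue modulo such a $p$.

**Definition 3.5** A language $L$ has a *model of height* $i$ if there are rationals $r(x)$ and a polynomial $\ell$ such that, for all strings $x$:

1. $|r(x)-\chi_L(x)|\le1/8$;
2. $\Delta_{\ell(|x|)}\,r(x)$ is an integer;
3. one fixed function in $\mathrm{FP}^{\mathrm{C}_i\mathrm{P}}$ computes $r(x)\bmod p$ from $x$ and any key of order at least $\ell(|x|)$ with prime $p$.

The values of this function on inputs that are not keys are irrelevant. By Lemma 3.4, the language $B$ has a model of height 0.

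**Lemma 3.6** Suppose that $L$ has a model of height $i$, and let $f\in\#\mathrm{P}^{L}$. Then there are polynomials $s,\ell$ and rationals $T(x,z)$, for $z\in\{0,1\}^{s}$, such that:

1. $\bigl|\sum_zT(x,z)-f(x)\bigr|\le1/8$;
2. $\Delta_\ell\, T(x,z)$ is an integer;
3. $T(x,z)\bmod p$ is computable in $\mathrm{FP}^{\mathrm{C}_i\mathrm{P}}$ from $x$, $z$, and any key of order at least $\ell$.

**Proof.** Let $r$ be the model. Let $f(x)$ count the $y\in\{0,1\}^m$ accepted by an oracle machine. We may assume that the machine runs in polynomial time and makes exactly $t$ queries, whatever answers it receives.

Put $e=m+2t+1$ and $\tilde r(q)=\psi^{(e)}(r(q))$. By (2) and symmetry, $\tilde r(q)$ is within $\varepsilon=2^{-e-3}$ of $\chi_L(q)$.

Let $z=(y,a)$ with $a\in\{0,1\}^t$. Run the machine on $(x,y)$ with the answers $a$, and let $q_1,\dots,q_t$ be its queries. If it rejects, put $T(x,z)=0$. If it accepts, put

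$$T(x,z)=\prod_{j:\,a_j=1}\tilde r(q_j)\prod_{j:\,a_j=0}\bigl(1-\tilde r(q_j)\bigr).$$

With $\chi_L$ in place of $\tilde r$, this product would be 1 for the true sequence of answers and 0 for every other sequence. The sum over $z$ would then be exactly $f(x)$. Using $\tilde r$ changes each term by at most $(1+\varepsilon)^t-1\le2t\varepsilon$. The total error is at most $2^{m+t}\cdot2t\varepsilon\le1/8$.

The number $T(x,z)$ is an integer polynomial in the values $r(q_j)$, of total degree at most $t3^e\le2^{t+2e}$. These values have a common denominator $\Delta_{\ell_0}$, with $\ell_0$ polynomial in $|x|$. So part 2 holds with $\ell=\ell_0+t+2e$.

For part 3, obtain the $t$ residues $r(q_j)\bmod p$ and perform the remaining polynomially many operations in $\mathbb{F}_p$. ∎

**Lemma 3.7** For $i\ge1$, every language in $\mathrm{C}_i\mathrm{P}^B$ has a model of height $i$.

**Proof.** Since $B$ has a model of height 0, it suffices to show that if $L$ has a model of height $i$, then every $L'\in\mathrm{PP}^L$ has a model of height $i+1$.

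Write $L'=\{x:f(x)>2^{m-1}\}$ with $f\in\#\mathrm{P}^L$, $0\le f\le 2^m$, and $m\ge3$. Take $T$ and $\ell$ from Lemma 3.6, and put

$$v(x)=2^{-m}\Bigl(\sum_zT(x,z)-\tfrac12\Bigr),\qquad r'(x)=\psi^{(4m+8)}(v(x)).$$

Then $v(x)\in[-\frac18,1]$. It is at least $\frac12+2^{-m-2}$ if $x\in L'$, and at most $\frac12-2^{-m-2}$ otherwise. By (3) and symmetry, $r'(x)$ is within $1/8$ of $\chi_{L'}(x)$.

The denominator of $r'(x)$ divides $(2^{m+1}\Delta_\ell)^{3^{4m+8}}$. This number divides $\Delta_{\ell'}$ for a suitable polynomial $\ell'\ge\ell$.

Given a key of order at least $\ell'$, regard the residues $T(x,z)\bmod p$ as integers in $[0,p)$. Their sum is computable in $\mathrm{FP}^{\mathrm{C}_{i+1}\mathrm{P}}$. As $p$ is odd, $r'(x)\bmod p$ follows from this sum in polynomial time. ∎

### 3.2 Recovering the Count

For given $\ell$, let $\Pi(M)$ be the product of the primes $p\le M$ that do not divide $W_\ell$.

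**Lemma 3.8** There is a $k_0\ge2$, depending only on $c$, with the following properties.

1. From $(1^\ell,1^m)$ one can compute in $\mathrm{FP}^{\mathrm{C}_{k_0}\mathrm{P}}$ an integer $M$ such that
$$2^{m+3}\le\Pi(M)/\Delta_\ell\le2^{m+5}M .$$
2. From $(1^\ell,M,p)$ one can, in $\mathrm{FP}^{\mathrm{C}_{k_0-1}\mathrm{P}}$, decide whether $p$ is a prime factor of $\Pi(M)$. If it is, one can also compute the key of order $\ell$ with prime $p$, and the number
$$e_p=\Delta_\ell\cdot\bigl(\Pi(M)/p\bigr)^{-1}\bmod p .$$

For the empty sequence, $k_0=2$ suffices.

**Proof.** The product of all primes up to $M$ is $2^{\Omega(M)}$, and $W_\ell$ and $\Delta_\ell$ have exponential bit length. Hence $\Pi(M_0)\ge2^{m+5}\Delta_\ell$ for some $M_0=2^{\mathrm{poly}(\ell+m)}$.

Suppose we can compute a number $\lambda(M)$ within 1 of $\log(\Pi(M)/\Delta_\ell)$. Then $\lambda(1)<m+4\le\lambda(M_0)$. Binary search finds an $M$ with $\lambda(M-1)<m+4\le\lambda(M)$, whether or not $\lambda$ is monotone. Since $\Pi(M)\le M\,\Pi(M-1)$, this $M$ satisfies part 1.

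By Proposition 2.1, the numbers $V(q)$, $W_\ell$, $\Delta_\ell$, and $\Pi(M)$ are explicit. So $\lambda$ and the functions in part 2 are in $\mathrm{FP}^{\mathrm{CH}}$. These are finitely many functions, all determined by $c$, so some $k_0$ works.

Now let $c$ be empty. A key is then just $(1^\ell,p)$, and $V(q)\bmod p$ is computable in polynomial time. Being a prime factor of $\Pi(M)$ is therefore a coNP property. An NP oracle also finds a generator of $\mathbb{F}_p^*$ and computes discrete logarithms to that base.

Modulo $p-1$, the discrete logarithms of $W_\ell$ and $\Pi(M)/p$ are thus exponential sums of $\mathrm{FP}^{\mathrm{NP}}$ terms. By (1) they are computable in $\mathrm{FP}^{\mathrm{PP}}$, and $e_p$ follows by modular exponentiation. This gives part 2 with $k_0=2$.

In the same way, $\log\Pi(M)$ can be approximated within $1/2$ in $\mathrm{FP}^{\mathrm{PP}}$. It remains to approximate

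$$\log\Delta_\ell=2^\ell\Bigl(1+\sum_{|q|\le\ell}\log V(q)\Bigr).$$

With a PosSLP oracle, binary search finds the length of $V(q)$ and any polynomial number of its leading bits. This gives a nonnegative dyadic number within $2^{-2\ell-3}$ of $\log V(q)$. Summing these numbers approximates $\log\Delta_\ell$ within $1/4$ in $\mathrm{FP}^{\mathrm{PP}^{\mathrm{PosSLP}}}$. Since $\mathrm{PosSLP}\in\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$ [16, Section 5.2], inclusion (1) puts this computation in $\mathrm{FP}^{\mathrm{C}_2\mathrm{P}}$. ∎

**Proof of Theorem 3.3.** Take $k_0$ from Lemma 3.8, and let $k\ge k_0$. It suffices to show that every $f\in\#\mathrm{P}^L$, with $L\in\mathrm{C}_{k-1}\mathrm{P}^B$, is computable in $\mathrm{FP}^{\mathrm{C}_k\mathrm{P}}$. Let $0\le f(x)\le2^m$.

By Lemma 3.7, $L$ has a model of height $k-1$. Take $T,s,\ell$ from Lemma 3.6, and compute $M$ by Lemma 3.8. Write

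$$\Pi=\Pi(M),\qquad\gamma=\Delta_\ell/\Pi,\qquad S=\sum_zT(x,z).$$

For every integer $X$, the Chinese remainder theorem gives

$$\frac X\Pi\equiv\sum_{p\mid\Pi}\frac{X\,(\Pi/p)^{-1}\bmod p}{p}\pmod1 .$$

Apply this to $X=\Delta_\ell$. Apply it also to each $X=\Delta_\ell\, T(x,z)$, and add over $z$. We obtain

$$\gamma\equiv\sum_{p\mid\Pi}\frac{e_p}p,\qquad \gamma S\equiv\sum_z\sum_{p\mid\Pi}\frac{e_p\,T(x,z)\bmod p}{p}\pmod1 . \tag{4}$$

Every numerator in (4) is computable in $\mathrm{FP}^{\mathrm{C}_{k-1}\mathrm{P}}$. Indeed, we first compute $e_p$ and the key, which is possible since $k\ge k_0$. We then use the key to compute $T(x,z)\bmod p$. These two computations run one after the other, so their levels do not add.

Each sum in (4) has at most $2^sM$ terms. Truncating every term to a sufficiently large polynomial number of binary places, we compute both sums in $\mathrm{FP}^{\mathrm{C}_k\mathrm{P}}$ with error at most

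$$\eta=2^{-2m-10}/M .$$

Since $0<\gamma\le2^{-m-3}$ and $|\gamma S|\le1/4$, reducing the results modulo 1 into $(-\frac12,\frac12]$ yields $\gamma$ and $\gamma S$ themselves, within $\eta$.

Finally, $\gamma\ge2^{-m-5}/M$. So the quotient of the two approximations differs from $S$ by at most

$$\frac{\eta\,(1+|S|)}{\gamma-\eta}\le\frac{2^{m+3}\,\eta}{\gamma}\le\frac14 .$$

As $|S-f(x)|\le1/8$, the integer nearest to this quotient is $f(x)$. ∎

**Proof of Theorems 3.1 and 3.2.** Let $A\in\mathrm{PH}^{\mathrm{PosSLP}}$. By (1), $\mathrm{PP}^A\subseteq\mathrm{P}^{\mathrm{PP}^{\mathrm{PosSLP}}}$. Hence, by Theorem 3.3,

$$\mathrm{C}_2\mathrm{P}^A\subseteq\mathrm{C}_2\mathrm{P}^{\mathrm{PosSLP}}\subseteq\mathrm{P}^{\mathrm{C}_2\mathrm{P}}.$$

Using both ends as oracles for PP gives $\mathrm{C}_3\mathrm{P}^A=\mathrm{C}_3\mathrm{P}$, and the higher levels follow by induction.

If $A$ can be chosen PP-complete, then $\mathrm{C}_k\mathrm{P}^A=\mathrm{C}_{k+1}\mathrm{P}$ for all $k\ge1$. Hence $\mathrm{CH}=\mathrm{C}_3\mathrm{P}\subseteq\mathrm{P}^{\mathrm{C}_2\mathrm{P}}$. The last sentence of Theorem 3.2 follows because BitSLP is #P-hard [1] and $\mathrm{BPP}^{\mathrm{PosSLP}}\subseteq\mathrm{PH}^{\mathrm{PosSLP}}$. ∎

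## 4 Arbitrary Real Weights

A fixed number of real constants can be traded for polynomial advice and a PosSLP oracle [1]. In a polynomial family the number of weights grows with $n$, and we replace them by long rational numbers instead.

**Theorem 4.1** Let $A\in\mathrm{CH}$ be recognized by a polynomial family of arithmetic networks with arbitrary real weights. Then $A$ is low for $\mathrm{C}_k\mathrm{P}$ for all sufficiently large $k$. In particular, if such a family recognizes a PP-complete language, then CH collapses.

By Theorem 3.3, it is enough to find suitable weights at *some* level of CH. We prepare for this with three lemmas on roots of polynomials.

Their techniques come from recent work on algebra in constant depth [3, 2] and on the theory of the reals [16, 18]. In particular, the critical-point equations and the labelling of roots by rank appear in [16]. We give proofs because we need explicit coordinates for the points.

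### 4.1 Explicit Sample Points

A multiset $\Gamma$ of $D$ complex numbers is *explicit* if $\prod_{\beta\in\Gamma}(X-\beta)$ is an explicit polynomial with rational coefficients. Sums and products over $\Gamma$ count multiplicities.

**Lemma 4.2** A multiset $\Gamma$ of exponential size $D$ is explicit if its power sums of orders $0,\dots,D$ are explicit rationals. If $\Gamma$ is explicit and $F(X,Y)$, $G(X,Y)$ are explicit polynomials, then

$$\sum_{\beta\in\Gamma}\frac{F(X,\beta)}{G(X,\beta)}$$

can be written with an explicit numerator over the explicit denominator $\prod_{\beta\in\Gamma} G(X,\beta)$.

**Proof.** If $s_j$ is the $j$th power sum, then

$$\prod_{\beta\in\Gamma}(1-\beta Z)=\exp\Bigl(-\sum_{j\ge1}s_jZ^j/j\Bigr).$$

Up to any exponential order, the formal exponential and logarithm are exponential sums of powers. So explicit power sums give explicit coefficients. Conversely, explicit coefficients give explicit power sums up to any exponential order.

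Let $h$ be an explicit polynomial, possibly in further variables. The sums $\sum_\beta h(\beta)^j$, for $j\le D$, are linear combinations of power sums, and hence explicit. Applying the identity above to the values $h(\beta)$ shows that $\prod_\beta h(\beta)$ is explicit.

Now take $h=G+\epsilon F$ with a new variable $\epsilon$. The coefficients of $\epsilon^0$ and $\epsilon^1$ in the product are the required denominator and numerator. ∎

**Lemma 4.3** Let $\Gamma$ be explicit. There is an explicit family of Gaussian rationals, indexed additionally by $1^t$ and a label of polynomial length, such that every $\alpha\in\Gamma$ is within $2^{-2^t}$ of the member given by some label.

**Proof.** By the classical bounds on the size and separation of roots, there is an exponential integer $b$ such that all elements of $\Gamma$ have modulus at most $2^{b-1}$, and distinct elements are at least $2^{-b}$ apart.

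*Choosing a direction.* Consider $\theta=1+\mathrm{i}j/D^2$ for $j=0,\dots,D^2$. For a nonzero complex number $\delta$, at most one of these satisfies $|\mathrm{Re}(\theta\delta)|<|\delta|/(8D^2)$. Indeed, two such values would give $|\mathrm{Im}\,\delta|<|\delta|/4$ and then $|\mathrm{Re}\,\delta|<3|\delta|/8$, which is impossible.

There are fewer than $D^2$ nonzero differences $\delta$ of elements of $\Gamma$. So for some $\theta$, all the numbers $Z=\theta\delta$ satisfy

$$2^{-b}\le|Z|\le2^{b+1},\qquad|\mathrm{Re}\,Z|\ge\kappa|Z|,\qquad\text{where }\kappa=1/(16D^2). \tag{5}$$

*Computing ranks.* Following Newman [17], let $K=300D^3$ and

$$N(Z)=\prod_{j=-b}^{b+1}(2^j+Z)^K,\qquad\rho(Z)=\frac{N(Z)-N(-Z)}{N(Z)+N(-Z)} .$$

Suppose that $Z$ satisfies (5) and $\mathrm{Re}\,Z>0$. Then $|2^j-Z|\le|2^j+Z|$ for every $j$. For an index with $|Z|\le2^j\le2|Z|$ we have

$$\frac{|2^j-Z|^2}{|2^j+Z|^2}=1-\frac{4\cdot2^j\,\mathrm{Re}\,Z}{|2^j+Z|^2}\le1-\frac{4\kappa}9 .$$

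Thus $|N(-Z)/N(Z)|\le e^{-2\kappa K/9}\le1/(16D)$, and so $|\rho(Z)-1|\le1/(4D)$. Moreover, $\rho$ is odd and $\rho(0)=0$.

By Lemma 4.2,

$$R(X)=\sum_{\beta\in\Gamma}\rho\bigl(\theta(X-\beta)\bigr)$$

is a quotient of explicit polynomials, and its denominator has no zero on $\Gamma$. At $\alpha\in\Gamma$, its value is within $1/4$ of the integer

$$\mathrm{rk}(\alpha)=\sum_{\beta\in\Gamma}\operatorname{sgn}\mathrm{Re}\bigl(\theta(\alpha-\beta)\bigr).$$

Distinct elements have distinct values of $\mathrm{Re}(\theta\alpha)$, so their ranks differ by at least 2.

*Selecting a root.* Let $\alpha$ have rank $r$ and multiplicity $\mu$. Put $E=2(2^t+b+D)$ and

$$\tilde\alpha=\frac1\mu\sum_{\beta\in\Gamma}\frac{\beta}{1+(R(\beta)-r)^E}.$$

Here $|R(\beta)-r|$ is at most $1/4$ when $\beta=\alpha$, and at least $7/4$ otherwise. Therefore

$$|\tilde\alpha-\alpha|\le D\,2^b(4/7)^E\le2^{-2^t}.$$

By Lemma 4.2 again, $\tilde\alpha$ is explicit with the label $(\theta,r,\mu)$. For labels that make a denominator vanish, define it to be 0. ∎

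**Lemma 4.4** Let $P\in\mathbb{Z}[w_1,\dots,w_m]$ be explicit and nonzero. There is an explicit family of rational points, with labels of polynomial length, that meets every connected component of $\{w\in\mathbb{R}^m:P(w)\ne0\}$.

**Proof.** We use two known results.

(a) If $P$ has degree at most $d$ and coefficients of at most $\tau$ bits, then every such component contains a rational point of bit length $\tau d^{O(m)}$ [4, Theorem 4.1.2].

(b) Let $F_i=w_i^d-g_i(w)$ with $\deg g_i<d$, for $i=1,\dots,m$, and let $J$ be the Jacobian determinant of the $F_i$. The $F_i$ have $d^m$ common complex zeros, counted with multiplicity. If $\deg h\le e$, then the sum of $h$ over these zeros is the coefficient of $\prod_iw_i^{d(e+1)-1}$ in

$$h\,J\,\prod_{i=1}^m\ \sum_{j=0}^e g_i^{\,j}\,w_i^{\,d(e-j)} .$$

This is the trace formula for global residues [10], in the form given in [16, Lemma 3].

Fix an odd exponential integer $d>2\deg P+1$, and let $\Omega$ be a component. By (a), there is a polynomial $t_0$, independent of $\Omega$, such that for $\Lambda=2^{2^{t_0}}$ the polynomial

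$$Q(w)=(d+1)\Lambda P(w)^2-1-\sum_iw_i^{d+1}$$

is positive somewhere in $\Omega$. It is negative on the boundary of $\Omega$ and tends to $-\infty$ at infinity. So it attains a positive maximum over $\Omega$ at some point $\zeta\in\Omega$. There we have

$$P(\zeta)^2>\frac1{(d+1)\Lambda},\qquad\zeta_i^{\,d}=\Lambda\,\frac{\partial (P^2)}{\partial w_i}(\zeta)\quad(i=1,\dots,m). \tag{6}$$

The equations in (6) have the form required in (b), and they do not depend on $\Omega$. Their Jacobian determinant is explicit, being a sum of $m!$ products. Let $\Gamma_i$ be the multiset of $i$th coordinates of their complex solutions. By (b), its power sums up to order $d^m$ are explicit. So $\Gamma_i$ is explicit by Lemma 4.2.

In particular, $|\zeta_i|\le2^b$ for some exponential $b$. Within distance 1 of $\zeta$ in each coordinate, the gradient of $P$ therefore has norm at most $2^{b'}$, with $b'$ exponential. By (6), there is a polynomial $t$ such that $P$ has no zero in the cube of radius $2^{-2^t}$ around $\zeta$. This cube lies in $\Omega$.

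Apply Lemma 4.3 to each $\Gamma_i$ with this $t$, and take real parts. Some $m$-tuple of labels gives a rational point in the cube. ∎

### 4.2 Replacing the Weights

**Proof of Theorem 4.1.** Unroll the network for length $n$ into a circuit $C$ as in Section 2.2. Regard its weights as variables $w$, with actual values $w^*$. Without these values, $C$ has a description of polynomial length.

Fix an input $x\in\{0,1\}^n$ and an assignment $a$ of bits to the outputs of the threshold gates. The argument of the $j$th threshold gate then becomes an integer polynomial $F_{x,a,j}(w)$.

Introduce a new weight $\delta$, and let $C'$ be the circuit obtained by replacing every gate $\sigma_H(y)$ with $\sigma_H(y+\delta)$. Choose $\delta^*>0$ smaller than every nonzero $|F_{x,a,j}(w^*)|$. With weights $(w^*,\delta^*)$, the circuit $C'$ still computes $\chi_A$ on $\{0,1\}^n$. Furthermore, the polynomial

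$$P_C(w,\delta)=\prod_{x,a,j}\bigl(F_{x,a,j}(w)+\delta\bigr)$$

does not vanish at this point.

Every factor of $P_C$ has constant sign on the component of $\{P_C\ne0\}$ that contains $(w^*,\delta^*)$. By induction on the gates, $C'$ computes $\chi_A$ for all weights in that component.

The polynomials $P_C$ form an explicit family indexed by $1^n$ and the description of $C$. They are nonzero because they are monic in $\delta$. Apply Lemma 4.4 to this family.

Call a circuit description together with a label *good* if $C'$ computes $\chi_A$ on $\{0,1\}^n$ when its weights are the rational point with that label. We have just shown that a good pair of polynomial length exists for every $n$.

Goodness can be decided in CH. It says that for every $x$ there is an $a$ such that:

- each $a_j$ equals $\sigma_H(F_{x,a,j}(w)+\delta)$ at the given point;
- the output bit of $a$ equals $\chi_A(x)$.

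The first condition concerns the signs of explicit rationals, and the second is in CH by hypothesis. So the first good pair is computable from $1^n$ in $\mathrm{FP}^{\mathrm{CH}}$.

Let $c_n$ list the bits that describe the circuit of this pair, followed by the numerators and positive denominators of its weights, with padding to a fixed polynomial length. Then $c$ is an explicit sequence.

A polynomial-time machine with oracle $\mathrm{PosSLP}(c)$ can read the circuit from $c_n$ bit by bit, and then evaluate it as in Section 2.2. Hence $A\in\mathrm{P}^{\mathrm{PosSLP}(c)}$. Theorem 3.3 gives $\mathrm{C}_{k_0}\mathrm{P}^A\subseteq\mathrm{P}^{\mathrm{C}_{k_0}\mathrm{P}}$, so $A$ is low for $\mathrm{C}_k\mathrm{P}$ whenever $k>k_0$. If $A$ is PP-complete, this says that $\mathrm{C}_{k+1}\mathrm{P}=\mathrm{C}_k\mathrm{P}$. ∎

## 5 One Periodic Discontinuity

Let $\sigma_F$ denote the fractional part. Say that a neuron with this activation is *used* at a step if its argument is nonzero. The next proposition adapts to networks the digit-extraction idea behind the #P-hardness of BitSLP [1].

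**Proposition 5.1** Some PP-complete language is recognized in polynomial time by a fixed arithmetic network with rational weights and division, extended with one $\sigma_F$ neuron that is used at most once in each computation.

**Proof.** The input consists of positive integers $a_1,\dots,a_n,b,K$ in binary. Let $N_j$ be the number of sets $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}a_i=j$. Deciding whether $N_b\ge K$ is PP-complete, because the standard reduction from satisfiability to subset sum can be made to preserve the number of solutions.

Reject at once if $K>2^n$. Otherwise let $\epsilon=2^{-n-1}$, and compute

$$Y=\prod_{i=1}^n\frac{1+\epsilon^{a_i}}2,\qquad Z=2^{-n}\epsilon^{\,b-1},\qquad\text{and}\qquad K\epsilon .$$

With repeated squaring, this takes polynomial time and a constant number of neurons, all holding values in $[0,1]$. A subnetwork that simulates a Turing machine [20] supplies the control.

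Now

$$Y/Z=\sum_jN_j\,\epsilon^{\,j-b+1}.$$

The terms with $j<b$ are integers. The remaining terms add up to at most $2^n\epsilon=1/2$, and those with $j>b$ add up to at most $2^n\epsilon^2<\epsilon$. Hence

$$N_b\,\epsilon\le\sigma_F(Y/Z)<(N_b+1)\,\epsilon ,$$

and the answer is $\sigma_H(\sigma_F(Y/Z)-K\epsilon)$. The periodic neuron has net function $gY/(1-g+gZ)$, where the control neuron $g$ is 1 at one step and 0 at all others. ∎

Together with Theorem 4.1, this gives the following separation.

**Corollary 5.2** Unless CH collapses, some language recognized in polynomial time with rational weights, division, and one use of the fractional part is not recognized by any polynomial family of arithmetic networks, even with arbitrary real weights. □

Division matters in Proposition 5.1. In a fixed network with polynomial net functions and states in $[0,1]$, all net values lie in some interval $[-b,b]$ with $b$ a constant integer. On that interval,

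$$\sigma_F(y)=y+b-\sum_{j=-b+1}^{b}\sigma_H(y-j).$$

So such a network can be simulated by an arithmetic one. It follows that the elimination of division stated in [12, Corollary 5.7] cannot hold unless CH collapses. This does not affect the characterization of PSPACE by networks with division in [12, Theorem 5.4].

## 6 Conclusions

Thresholds and periodic discontinuities behave differently when placed below counting quantifiers. One fractional part supplies an additional quantifier. Polynomially many exact sign tests supply none, from the third level on for rational weights. For languages in CH, arbitrary real weights only change the level from which this holds. If the counting hierarchy is infinite, exact arithmetic with comparisons therefore cannot count in polynomial time.

We have not determined whether arithmetic networks with rational weights exceed P. Our results also place no obstacle in the way of NP-hardness, since NP is itself low for $\mathrm{P}^{\mathrm{PP}}$.

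Two further questions remain. The first is whether $\mathrm{PP}^{\mathrm{PosSLP}}\subseteq\mathrm{BPP}^{\mathrm{PP}}$. Our proof stops one level higher, because the common denominator is a product of exponentially many factors. The second is whether the existential theory of the reals, now placed in CH [16, 18], is also low for one of its levels. There the real witnesses vary with the query, so a single key no longer holds all the residues that are needed.
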